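\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]

\title{Playing Against No-Regret Players with a Polynomial Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who faces learning algorithms seldom knows how fast they learn or how long the interaction will last. How close to his Stackelberg benchmark can he stay? Is the answer the same for one algorithm and for several?

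D'Andrea proved that, against any number of no-regret learners, an optimizer can guarantee the pessimistic correlated (or Hannan) Stackelberg value up to an error $\epsilon M$ in $M$ rounds. We first show that decreasing $\epsilon$ on a fixed schedule helps little: in a $2\times2\times2$ game every schedule loses order $M/\log M$, even against learners with regret $O(\sqrt{M\log M})$. Our main result is that in every finite game a single adaptive strategy has expected error $O(M^{1-\kappa}(R+\sqrt M)^{\kappa})$ at all horizons. Here $R$ is the learners' expected regret, which the optimizer need not know, and $\kappa>0$ depends only on the game. A similar bound holds almost surely. With one learner $\kappa\ge1/2$. On an open set of $n$-player games $\kappa=1/n$, and no strategy does better. With two learners having $p\ge m^2$ actions and an optimizer having $m$, the worst-case exponent is $p^{-\Theta(m)}$.
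\end{abstract}

\section{Introduction}

A finite game is played repeatedly by an optimizer and $n-1$ no-regret learners. The optimizer knows the game, but he knows neither the learners' algorithms nor the number of rounds. How far below the Stackelberg benchmark can his cumulative utility fall? Does he need a different kind of strategy when there are several learners?

The benchmark was identified by D'Andrea \cite{DA}, following the two-player result of Deng, Schneider and Sivan \cite{DSS}. It is the utility $v$ that the optimizer can secure by committing to a mixed action, when the learners answer with the correlated equilibrium that is worst for him. For external regret, the Hannan set replaces the correlated equilibria. The main theorem of \cite{DA} says that repeating a suitable mixed action yields $(v-\epsilon)M$ in $M$ rounds, for $M$ large. If an optimal commitment exists, the error is $o(M)$. On an open set of games, however, none exists, and the action must then depend on $\epsilon$.

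The obvious remedy is to improve the commitment as time passes. We show that with two learners no schedule fixed in advance has an error of smaller order than $M/\log M$ in general. The learners can build up negative regret and spend it later, when incentives are weaker and each unit of regret does more harm.

Our main result overcomes this. We attach to every finite game an integer $q$, its degree, and we construct one strategy which, against all learners and for all $M$, has expected cumulative utility at least
\[
Mv-C\,M^{1-\kappa}\bigl(\E\,\Reg_M+\sqrt M\bigr)^{\kappa},\qquad \kappa=\frac1{q+1}.
\]
Here $\Reg_M$ is the largest regret of a learner up to round $M$. We assume neither genericity nor the existence of an optimal commitment. The bound comes from an inequality valid on every play, so it also has an almost sure form.

We then study optimality. The value $v$ cannot be raised, so only the error term was open to improvement. On an open set of $n$-player games $\kappa=1/n$, and our bound is sharp even for an optimizer who is told the horizon and the regret. We also determine how small the exponent can be with two learners, and we show that not knowing the regret can lower it. We do not claim that $1/(q+1)$ is the best exponent in each individual game.

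\paragraph{Other related work}
The closest quantitative results concern one learner. Lin and Chen \cite{LC} obtain the error $O(\sqrt{MR})$ with a constant strategy tuned to a known horizon $M$ and regret bound $R$, and show that it is tight; see also \cite{ZMM}. Our Theorem \ref{thm:known} extends their reduction to approximate best replies to several learners. Collina, Fullerton, Liu and Weinberg \cite{CFLW} study several learners from the opposite side, and design algorithms that the optimizer cannot manipulate. Negative regret is noted as an obstacle for a principal in \cite{ZLCS}, where it is handled with signals. That pessimistic commitment problems may have no solution is well known \cite{CGM}, and zero-sum games in which one player obeys long-run constraints go back at least to Shimkin \cite{Sh}.

Our strategy moves along a semialgebraic curve in response to the play. This is in the spirit of Mertens and Neyman \cite{MN}, who build on the expansions of Bewley and Kohlberg \cite{BK}. The position on the curve is chosen by the standard follow-the-regularized-leader rule \cite{SS}. The step that makes this rule applicable is a reduction to one parameter in which the cumulative loss is convex.

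\section{Model}

\subsection{Games and Equilibria}

Player $i\in\{1,\dots,n\}$ has a finite action set $A_i$, a set of mixed actions $\Delta_i$ and a utility $u_i:A\to\R$, where $A=\prod_iA_i$. Player $n$ is the optimizer, and we write $u=u_n$ and $m=|A_n|$. Functions on $A$ are extended linearly to pairs $(\Phi,y)\in\Delta(A_{-n})\times\Delta_n$. We write $|\lambda|$ for the $\ell^1$ norm. The letter $C$ denotes constants that depend only on the game and may change from line to line.

Each learner $i$ has a set $J_i$ of \emph{switches}, of one of two kinds. For external regret there is a switch $j$ for each $c'\in A_i$, with gain $\rho_j(a)=u_i(c',a_{-i})-u_i(a)$. For internal regret there is one for each pair $(c,c')\in A_i^2$, with gain $\rho_j(a)=\ind_{a_i=c}\,(u_i(c',a_{-i})-u_i(a))$. The kind may differ between learners and is part of the description of the game. Let $J$ be the disjoint union of the $J_i$, let $d=|J|$, and let $\rho=(\rho_j)_{j\in J}$.

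\begin{definition}
For $r\ge0$ let
\[
v(r)=\sup_{y\in\Delta_n}\ \min\{u(\Phi,y):\ \Phi\in\Delta(A_{-n}),\ \rho_j(\Phi,y)\le r\ \ \forall j\in J\}.
\]
The \emph{pessimistic Stackelberg value} is $v=v(0)$.
\end{definition}

Any Nash equilibrium of the learners given $y$ is feasible in the minimum. If all switches are internal, $v$ is the correlated value $v_{corr}$ of \cite{DA}. If all are external, it is the Hannan value $v_h$. All our results, including the examples, cover both cases.

For a vector of \emph{prices} $\lambda\in\R^J_+$ put
\[
W(\lambda)=\max_{y\in\Delta_n}\ \min_{b\in A_{-n}}\ \bigl[u(b,y)+\lambda\cdot\rho(b,y)\bigr].
\]
The function $W$ is Lipschitz. Linear programming duality, applied for each $y$, gives
\begin{equation}\label{eq:dual}
v(r)=\sup_{\lambda\ge0}\ \bigl[W(\lambda)-r|\lambda|\bigr].
\end{equation}

\subsection{No-Regret}

As in \cite{DA}, past actions are observed and the players randomize independently given the history. Let $a^t=(b^t,a_n^t)$ be the profile played in round $t$, and let $y^t$ be the optimizer's mixed action in that round. Set
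\[
U_M=\sum_{t=1}^Mu(a^t),\qquad S^M=\sum_{t=1}^M\rho(a^t),\qquad \Reg_M=\max_{0\le t\le M}\ \max_{j\in J}S_j^t .
\]

\begin{definition}
A strategy of learner $i$ is \emph{no-regret} if, against all strategies of the other players, $\max_{j\in J_i}(S^M_j)_+/M\to0$ almost surely.
\end{definition}

If all learners are no-regret, then $\Reg_M=o(M)$ almost surely and in expectation. We also use the sums in which the optimizer's action is replaced by its law:
\[
\bar U_M=\sum_{t=1}^Mu(b^t,y^t),\qquad \bar S^M=\sum_{t=1}^M\rho(b^t,y^t),\qquad
N_M=\max_{t\le M}\bigl\|(U_t,S^t)-(\bar U_t,\bar S^t)\bigr\|_\infty .
\]
Each coordinate of the last difference is a martingale with bounded increments. So $N_M\le CM$, and the maximal Azuma--Hoeffding inequality gives, for every strategy profile,
\begin{equation}\label{eq:azuma}
\Prob(N_M\ge x)\le2(d+1)\,e^{-x^2/(CM)}.
\end{equation}
Hence $\E N_M\le C\sqrt M$. By Borel--Cantelli along the powers of $2$, we also have $N_M=O(\sqrt{M\log\log M})$ almost surely.

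\section{Preliminary Results}

The result we improve is the following.

\begin{theorem}[D'Andrea \cite{DA}, Theorems 4.3, 4.6 and 4.7]\label{thm:DA}
Let $v$ be $v_{corr}$ or $v_h$, and let the learners be no-regret in the corresponding sense. For each $\epsilon>0$, a constant mixed action gives $\E U_M\ge(v-\epsilon)M$ for all large $M$. If the supremum defining $v$ is attained, a constant mixed action gives $U_M\ge Mv-o(M)$ almost surely.
\end{theorem}

In \cite{DA} the supremum is written as a maximum. The proof of the first statement works with an approximate maximizer, but that of the second needs an exact one.

Call a strategy of the optimizer a \emph{schedule} if $y^t$ depends only on $t$. In this section we show that schedules cannot give a polynomial error. For this, and for the later lower bounds, we need no-regret learners who follow a prescribed course of play. The construction combines regret matching \cite{HM} with a tracking argument from approachability \cite{Bl,BS}. Learners with a similar role appear in \cite{DA,BSV}.

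A \emph{plan} assigns to each history of length $t-1$ a distribution $\Phi^t\in\Delta(A_{-n})$. Its \emph{planned utility} and \emph{planned regrets} are
\[
\hat U_t=\sum_{s\le t}u(\Phi^s,y^s),\qquad \hat S^t=\sum_{s\le t}\rho(\Phi^s,y^s).
\]

\begin{lemma}\label{lem:plan}
There is a constant $C_0$, depending only on the game, with the following property. Fix a strategy $\sigma_n$ of the optimizer, a plan, and tolerances $0\le\tau_0\le\tau_1\le\cdots$ with $\tau_t=o(t)$. Then the learners have no-regret strategies such that:
\begin{enumerate}
\item[(i)] Against every strategy of the optimizer, $\E\,\Reg_M\le\tau_M+C_0\sqrt M$ for all $M$, and $\Reg_M\le\tau_M+O(\sqrt M\log M)$ almost surely.
\item[(ii)] Against $\sigma_n$, on every play where $\hat S_j^t+N_t+C_0\sqrt t\le\tau_t$ for all $j$ and all $t\le M$,
\[
\bigl\|(U_t,S^t)-(\hat U_t,\hat S^t)\bigr\|_\infty\le N_t+C_0\sqrt t\qquad\text{for all }t\le M .
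\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=(u,\rho)$ and $e^t=\sum_{s\le t}[g(b^s,y^s)-g(\Phi^s,y^s)]$, with $y^s$ computed from $\sigma_n$. In round $t$, the \emph{recommended} profile is the first $b\in A_{-n}$, in a fixed order, such that
\[
e^{t-1}\cdot[g(b,y^t)-g(\Phi^t,y^t)]\le0 .
\]
It exists because the left side has mean zero under $\Phi^t$. As long as the recommendations are followed, $\|e^t\|_2^2\le\|e^{t-1}\|_2^2+C$, and so $\|e^t\|_2\le C_0\sqrt t$.

Learner $i$ computes the weights $w_j=(S_j^{t-1}-\tau_{t-1})_+$ for $j\in J_i$. If they all vanish, he plays his recommended action. Otherwise he plays $x\in\Delta_i$ such that $\sum_jw_j\rho_j(x,a_{-i})=0$ for all $a_{-i}$. For external switches, take $x$ proportional to $w$. For internal switches, take a stationary distribution of the Markov chain with transition rates $w$.

Let $X_t=\sum_{j\in J_i}(S_j^t-\tau_t)_+^2$. Then $X_t\le\sum_j(w_j+\rho_j(a^t))^2$. Whatever the others do, the conditional expectation of $X_t$ is therefore at most $X_{t-1}+C$. Thus $X_t+C(M-t)$ is a nonnegative supermartingale for $t\le M$, and
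\[
\Prob\bigl(\max_{t\le M}\sqrt{X_t}\ge x\bigr)\le CM/x^2 .
\]
Integrating gives the first bound in (i). Taking $x=\sqrt M\log M$ along the powers of $2$ gives the second bound and the no-regret property.

For (ii), the recommendation is followed in round $1$. If it is followed up to round $t$, the estimate holds at $t$. The hypothesis then gives $S^t_j\le\tau_t$ for all $j$, so it is followed in round $t+1$.
\end{proof}

\begin{counterexample}\label{ce}
Let $A_1=\{T,B\}$, $A_2=\{L,R\}$ and $A_3=\{0,1\}$, and let $y$ be the probability of action $1$. The utilities, a variant of the coordination game in \cite{DA}, are
\[
\bordermatrix{&L&R\cr T&(1,\ y,\ 1-y)&(0,\ 0,\ -y)\cr B&(0,\ 0,\ -1-y)&(1,\ y,\ -y)} .
\]
With two actions the two kinds of regret coincide. For $y>0$, the switch to $R$ imposes $\Phi(B,L)\le\Phi(T,L)$, so the worst equilibrium utility is $-y$. For $y=0$, the equal mixture of $(B,L)$ and $(B,R)$ is an equilibrium with utility $-1/2$. Hence $v=0$, and the supremum is not attained.

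\emph{For every schedule and every $\delta>0$ there are no-regret learners with $\E\,\Reg_M=O(\sqrt{M\log M})$ such that, with probability at least $1-\delta$,}
\[
U_M\le Mv-\frac{M}{20\log_2M}\qquad\text{\emph{for infinitely many }}M.
\]

To prove this, let $I_k=\{2^k+1,\dots,2^{k+1}\}$. Split $I_k$ into halves $I_k^+$ and $I_k^-$, and choose $\mu_k$ so that $y^t\ge\mu_k$ on $I_k^+$ and $y^t\le\mu_k$ on $I_k^-$. Put $\gamma_k=\min\{1,(\mu_k/\mu_{k+1}-1)_+\}$, with $\gamma_k=1$ if $\mu_{k+1}=0$. Then
\begin{equation}\label{eq:often}
\mu_k+\gamma_k\ge\frac1{2k}\qquad\text{for infinitely many }k .
\end{equation}
Indeed, otherwise for all large $k$ we would have $0<\mu_k<1/(2k)$ and $\mu_{k+1}\ge\mu_k/(1+\frac1{2k})$. The last inequality gives $\mu_k\ge ck^{-1/2}$ for some $c>0$, a contradiction.

Select infinitely many $k\ge2$ satisfying \eqref{eq:often}, at mutual distance at least $3$. For each selected $k$ put $h=2^{k-1}$. If $\gamma_k>0$, the plan prescribes $(T,L)$ in the $h$ rounds of $I_k^+$, and $(B,L)$ in $\lfloor(1+\gamma_k)h\rfloor$ of the $2h$ rounds of $I_{k+1}^-$. In all other rounds it prescribes $(B,R)$.

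Only $(B,L)$ increases a planned regret, by $y^t$ for the switch to $R$ and by $1$ for the switch to $T$. For a given $k$, the first increases total at most $(1+\gamma_k)h\mu_{k+1}\le h\mu_k$, which is covered by the earlier decrease on $I_k^+$. The second total at most $2h$, which is covered by the $2h$ rounds of $(B,R)$ in $I_{k-1}\cup I_k^-$. So $\hat S^t\le0$ for all $t$. For a selected $k$ and $M=2^{k+2}=8h$, the earlier blocks contribute at most $0$ to the planned utility, and
\[
\hat U_M\le1-h\gamma_k-h\mu_k\le1-\frac M{16k}.
\]
Take $\tau_t=D\sqrt{t\log(t+2)}$. For $D$ large, \eqref{eq:azuma} and a union bound show that, with probability at least $1-\delta$, we have $N_t+C_0\sqrt t\le\tau_t$ for all $t$. Lemma \ref{lem:plan} now gives the claim.

If no rate is imposed on the regret, a schedule cannot even guarantee $Mv-o(M)$. When $\sum_{s\le t}y^s$ is not $o(t)$, use the constant plan $(B,R)$. When it is, use the equal mixture of $(B,L)$ and $(B,R)$, and add $\sum_{s\le t}y^s$ to $\tau_t$.
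\end{counterexample}

\section{Main Result}

By \eqref{eq:dual}, $v=\sup_\lambda W(\lambda)$. When no optimal commitment exists, the prices must tend to infinity for $W$ to approach $v$. The next definition measures how fast.

\begin{definition}\label{def:degree}
A \emph{price path} is a polynomial map $P:\R\to\R^J$ with nonnegative coefficients such that, for some $K>0$,
\[
W(P(z))\ge v-K/z\qquad\text{for all }z\ge1 .
\]
The \emph{degree} $q$ of the game is the least degree of a price path, constant paths having degree $0$.
\end{definition}

By duality, $q=0$ exactly when the supremum defining $v$ is attained.

\begin{theorem}\label{thm:main}
Every finite game has a finite degree, and $q\le(d+1)^{O(m)}$ with an absolute implied constant. Let $\kappa=1/(q+1)$. There are a strategy $\sigma^*$ of the optimizer and a constant $C$, both depending only on the game, such that on every play and for every $M$,
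\begin{equation}\label{eq:path}
U_M\ge Mv-C\,M^{1-\kappa}\bigl(\Reg_M+N_M+\sqrt M\bigr)^\kappa .
\end{equation}
Consequently, against all strategies of the learners,
\begin{align}
\E U_M&\ge Mv-C\,M^{1-\kappa}\bigl(\E\,\Reg_M+\sqrt M\bigr)^\kappa&&\text{for all }M,\label{eq:mean}\\
U_M&\ge Mv-O\Bigl(M^{1-\kappa}\bigl(\Reg_M+\sqrt{M\log\log M}\bigr)^\kappa\Bigr)&&\text{almost surely.}\label{eq:as}
\end{align}
In particular, $U_M\ge Mv-o(M)$ almost surely against all no-regret learners.
\end{theorem}

To bound the degree we use a quantitative curve selection lemma.

\begin{theorem}[Basu and Roy \cite{BR}]\label{thm:BR}
Let $V\subset\R^k$ be defined by a Boolean combination of sign conditions on polynomials of degree at most $D$, and let $x$ lie in the closure of $V$. There is a continuous semialgebraic path $\varphi:[0,t_0)\to\R^k$ with $\varphi(0)=x$ and $\varphi((0,t_0))\subset V$, such that the Zariski closure of its image has degree at most $O(D)^{4k+3}$.
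\end{theorem}

\begin{lemma}\label{lem:degree}
Every finite game has a price path of degree at most $(d+1)^{O(m)}$.
\end{lemma}

\begin{proof}
For fixed $y$, the minimum in the definition of $v$ is the value of the linear program
\[
\max\{w:\ \lambda\ge0,\ \ w-\lambda\cdot\rho(b,y)\le u(b,y)\ \ \forall b\in A_{-n}\}.
\]
Its feasible set contains no line, so the maximum is attained at a vertex. A vertex is determined by a set $I$ of $d+1$ linearly independent tight constraints. By Cramer's rule it has the form $(w_I(y),\lambda_I(y))$, where each coordinate is a polynomial of degree at most $d+1$ divided by a determinant $Q_I(y)$, also of degree at most $d+1$. Let
\[
V_I=\{(y,w):\ y\in\Delta_n,\ Q_I(y)\ne0,\ w=w_I(y),\ (w_I(y),\lambda_I(y))\text{ is feasible}\}\subset\R^{m+1}.
\]
This set is defined by polynomials of degree at most $2d+3$, and on it $w\le W(\lambda_I(y))\le v$. There are finitely many $I$ and $\Delta_n$ is compact, so some $V_I$ has a point $(y_0,v)$ in its closure. If this point lies in $V_I$, the constant $\lambda_I(y_0)$ is a price path.

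Otherwise, Theorem \ref{thm:BR} gives a real half-branch of an algebraic curve of degree $D'\le(d+1)^{O(m)}$ that starts at $(y_0,v)$ and enters $V_I$. Let $\xi\mapsto(y(\xi),w(\xi))$ be a primitive Puiseux parametrization of the branch, real analytic at $0$, with small $\xi>0$ corresponding to points of $V_I$. Then $w(\xi)=v-O(\xi)$. The polynomial $Q_I$ does not vanish identically on the branch. By B\'ezout's theorem, applied to the irreducible component containing the branch, $Q_I(y(\xi))$ vanishes at $0$ to order at most $(d+1)D'$. Taking Laurent expansions, we get
\[
\lambda_I(y(1/z))=\Pi(z)+O(1/z)\qquad(z\to\infty),
\]
where $\Pi$ is a polynomial map of degree at most $(d+1)D'$.

The left side is nonnegative, so each coordinate of $\Pi$ is zero or has a positive leading coefficient. For $z_0$ large, all derivatives of these coordinates are nonnegative at $z_0$. Thus $P(z)=\Pi(z+z_0)$ has nonnegative coefficients. Since $W$ is Lipschitz, $W(P(z))\ge w(1/(z+z_0))-O(1/z)\ge v-K/z$ for some $K$ and all $z\ge1$.
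\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P$ be a price path of degree $q$, with constant $K$, and put $\Lambda=|P(1)|$. Define
\[
H_t=\max_{0\le t'\le t}\ \max_{j}\bar S_j^{t'} .
\]
The optimizer knows $H_t$ after round $t$. We have $H_0=0$ and $0\le H_t-H_{t-1}\le\|\rho\|_\infty$. We construct $\sigma^*$ so that, on every play,
\begin{equation}\label{eq:core}
Mv-\bar U_M\le C\,M^{1-\kappa}(H_M+\sqrt M)^\kappa .
\end{equation}
If $q=0$, the optimizer repeats a maximizer in the definition of $W(P(1))=v$. Then $Mv-\bar U_M\le P(1)\cdot\bar S^M\le\Lambda H_M$, as required. Assume from now on that $q\ge1$.

\medskip\noindent\emph{Step 1: a convex cumulative loss.}
For $s\ge1$ let $\lambda(s)=P(s^{1/q})$. Each $\lambda_j$ is a nonnegative combination of the powers $s^{k/q}$ with $0\le k\le q$. So $\lambda_j$ is concave and nondecreasing, $|\lambda(s)|\le\Lambda s$, and $|\lambda'(s)|\le\Lambda$. Let $y(s)$ be a maximizer in $W(\lambda(s))$. Then
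\begin{equation}\label{eq:stage}
v-u(b,y(s))\le Ks^{-1/q}+\lambda(s)\cdot\rho(b,y(s))\qquad\text{for all }b\in A_{-n}.
\end{equation}
After round $t$, define on $[1,\infty)$ the function
\[
\ell_t(s)=Ks^{-1/q}+\lambda(s)\cdot\rho(b^t,y^t)+\bigl(\Lambda s-|\lambda(s)|\bigr)(H_t-H_{t-1}).
\]
It is Lipschitz with constant $L=K+2\Lambda\|\rho\|_\infty$, and its last term is nonnegative. It need not be convex. However, the sum $F_t=\ell_1+\dots+\ell_t$ equals
\begin{equation}\label{eq:F}
F_t(s)=Kts^{-1/q}+\Lambda H_ts-\sum_{j}\lambda_j(s)\,(H_t-\bar S_j^t).
\end{equation}
As $H_t-\bar S^t_j\ge0$ and each $\lambda_j$ is concave, $F_t$ is convex, however negative the regrets may be.

\medskip\noindent\emph{Step 2: the strategy.}
Let $\omega_t=t^{\kappa/2}$ and $F_0=0$. In round $t$, the strategy $\sigma^*$ plays $y^t=y(s_t)$, where
\[
s_t=\argmin_{s\ge1}\ \Bigl[F_{t-1}(s)+\frac{\omega_t}2s^2\Bigr].
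\]
The function in brackets is $\omega_t$-strongly convex, so $s_t$ is well defined. By \eqref{eq:stage},
\begin{equation}\label{eq:loss}
v-u(b^t,y^t)\le\ell_t(s_t).
\end{equation}

\medskip\noindent\emph{Step 3: the estimate.}
Let $\Psi_t=\min_{s\ge1}[F_t(s)+\omega_ts^2/2]$ and $\Psi_0=0$. By strong convexity and $\omega_t\ge\omega_{t-1}$, for every $s\ge1$,
\begin{align*}
F_t(s)+\frac{\omega_t}2s^2
&\ge F_{t-1}(s_t)+\frac{\omega_t}2s_t^2+\frac{\omega_t}2(s-s_t)^2+\ell_t(s_t)-L|s-s_t|\\
&\ge\Psi_{t-1}+\ell_t(s_t)-\frac{L^2}{2\omega_t}.
\end{align*}
Thus $\ell_t(s_t)\le\Psi_t-\Psi_{t-1}+L^2/(2\omega_t)$. We sum over $t$, using \eqref{eq:F}, \eqref{eq:loss} and $\sum_{t\le M}t^{-\kappa/2}\le2M^{1-\kappa/2}$. For every $s\ge1$ this gives
\[
Mv-\bar U_M\le KMs^{-1/q}+\Lambda H_Ms+\tfrac12M^{\kappa/2}s^2+L^2M^{1-\kappa/2}.
\]
Let $h=H_M+\sqrt M$. If $h>M$, then \eqref{eq:core} holds because utilities are bounded. Otherwise take $s=(M/h)^{1-\kappa}$. Since $(1-\kappa)/q=\kappa$, the first two terms total at most $(K+\Lambda)M^{1-\kappa}h^\kappa$. Since $h\ge\sqrt M$, we have $s^2\le M^{1-\kappa}$, so the last two total at most $CM^{1-\kappa/2}\le CM^{1-\kappa}h^\kappa$. This proves \eqref{eq:core}.

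\medskip\noindent\emph{Step 4: realized utilities.}
For every $q\ge0$ we have $H_M\le\Reg_M+N_M$, $U_M\ge\bar U_M-N_M$ and $N_M\le CM^{1-\kappa}N_M^\kappa$. So \eqref{eq:core} implies \eqref{eq:path}. Jensen's inequality and the two consequences of \eqref{eq:azuma} give \eqref{eq:mean} and \eqref{eq:as}.
\end{proof}

The game of Counterexample \ref{ce} has degree $1$: put the price $z$ on the switch to $R$ and take $y=1/z$. Against the learners constructed there, $\sigma^*$ therefore loses at most $M^{3/4+o(1)}$ almost surely. The next two remarks show that the logarithmic barrier for schedules needs several learners, and that its order is exact.

\begin{remark}[One learner]
If $n=2$, then $q\le1$. The mixed actions with a given set $E$ of best replies form a convex set $Y_E$. For some nonempty $Y_E$, a point $y_0$ of its closure satisfies $\min_{b\in E}u(b,y_0)=v$. Fix $y_1\in Y_E$ and $c\in E$, and play $(1-1/z)y_0+y_1/z$. Switching to $c$ gains $0$ from actions in $E$, and at least a constant times $1/z$ from the others. So the price $Cz$ on the switches to $c$ is a price path. Theorem \ref{thm:main} thus gives the rate of \cite{LC} for regret at least $\sqrt M$, with no knowledge of the horizon or the regret. Here the priced gains are never negative, so even the schedule $z=t^{1/4}$ has $Mv-\bar U_M\le C(M^{3/4}+M^{1/4}H_M)$.
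\end{remark}

\begin{remark}[The best schedules]
In every game, some schedule satisfies, for $M\ge2$,
\[
Mv-\bar U_M\le C\bigl(M/\log M+H_M\log^qM\bigr).
\]
Let $z_t=\log(t+3)$ and let $y^t$ be a maximizer in $W(P(z_t))$. For $t\le M$ put $X_t=\sum_jP_j(z_t)(H_M-\bar S_j^t)\ge0$ and $\gamma_t=(z_t/z_{t-1})^q$. Since $P(z_t)\le\gamma_tP(z_{t-1})$,
\[
v-u(b^t,y^t)\le K/z_t+\gamma_tX_{t-1}-X_t .
\]
The left side is bounded, so $X_t\le\gamma_tX_{t-1}+C$. Dividing by $z_t^q$ and summing gives $X_t\le C(H_Mz_t^q+t)$. The claim follows by summing the display, using $\gamma_t-1\le C/(tz_t)$ and $\sum_{t\le M}(\gamma_t-1)z_{t-1}^q\le z_M^q$.
\end{remark}

\section{Optimality}

We compare $\sigma^*$ with an optimizer who is told the horizon and a bound on the regret.

\begin{definition}
Let $\Gamma(M,R)=\sup_{\sigma_n}\inf_{\sigma_{-n}}\E U_M$. The infimum is over the profiles of no-regret strategies that satisfy $\E\,\Reg_M\le R$ against every strategy of the optimizer.
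\end{definition}

\begin{theorem}\label{thm:known}
There is a constant $D$, depending only on the game, such that for $M\ge2$ and $R\ge D\sqrt{M\log M}$,
\[
M\,v\Bigl(\frac RM\Bigr)\le\Gamma(M,R)\le M\,v\Bigl(\frac{R-D\sqrt{M\log M}}M\Bigr)+D\sqrt M .
\]
In particular, $v$ cannot be replaced by a larger number in \eqref{eq:mean}. Moreover, unless $v(\cdot)$ is constant, there are $c>0$ and a rational $\theta\in[\kappa,1]$ with $v-v(r)\sim cr^\theta$ as $r\to0$. In that case
\[
Mv-\Gamma(M,R)\sim c\,M^{1-\theta}R^\theta\qquad\text{when }\ R/M\to0\ \text{ and }\ R/\sqrt{M\log M}\to\infty .
\]
\end{theorem}

\begin{proof}
Repeating a maximizer in $W(\lambda)$ gives $\E U_M\ge MW(\lambda)-\lambda\cdot\E S^M\ge MW(\lambda)-|\lambda|R$. The lower bound follows from \eqref{eq:dual}.

For the upper bound, fix $\sigma_n$ and let $r=(R-D\sqrt{M\log M})/M$. Choose a plan with $\rho_j(\Phi^t,y^t)\le r$ for all $j$ and $u(\Phi^t,y^t)\le v(r)$. Apply Lemma \ref{lem:plan} with the constant tolerance $rM+\frac D2\sqrt{M\log M}$. For $D$ large, part (i) gives $\E\,\Reg_M\le R$, and by \eqref{eq:azuma} the hypothesis of (ii) holds with probability at least $1-1/M$. Hence $\E U_M\le Mv(r)+C\sqrt M$, with $C$ independent of $D$.

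By \eqref{eq:dual}, the function $v-v(r)$ is concave and nondecreasing. Taking $\lambda=P(r^{-\kappa})$ shows that it is at most $(K+\Lambda)r^\kappa$ for $0<r\le1$. If it is not identically zero, concavity bounds it below by a positive multiple of $r$ near $0$. It is semialgebraic by the Tarski--Seidenberg theorem, so its Puiseux expansion has a leading term $cr^\theta$ as stated. The last assertion follows from the two bounds, since $\sqrt M=o(R)$ and $R\le M^{1-\theta}R^\theta$.
\end{proof}

So when $\theta=\kappa$, the single strategy $\sigma^*$ is optimal up to a constant factor throughout this range of $M$ and $R$. Part (a) below shows that this happens on open sets of games. Part (b) shows that the size of the exponent in Theorem \ref{thm:main} is unavoidable. Part (c) shows that $\kappa$ cannot in general be replaced by $\theta$ in \eqref{eq:path}.

\begin{theorem}\label{thm:sharp}
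\leavevmode
\begin{enumerate}
\item[(a)] For each $n\ge2$ there is a nonempty open set of $n$-player games, with two actions per learner and $n$ for the optimizer, on which $q=n-1$ and $\theta=\kappa=1/n$.
\item[(b)] For $m\ge2$ and $p\ge m^2$ there is a game with two learners, each having at most $p$ actions, in which $\theta\le\lfloor\sqrt p\rfloor^{-(m-1)}$. Hence the smallest values of $\kappa$ and of $\theta$ among games of this size are both $p^{-\Theta(m)}$.
\item[(c)] There is a game with two learners, $\kappa=1/2$ and $\theta=2/3$, in which \eqref{eq:path} holds with no exponent above $1/2$. More precisely, fix such an exponent and any constant $C$. For $M$ large, every strategy of the optimizer violates the inequality with probability $1-o(1)$ against some no-regret learners.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The game is modelled on the ranked incentive schemes of Winter \cite{Wi}. Each learner works or shirks, and $A_n=\{1,\dots,n\}$. Shirking gives utility $0$. Working gives learner $i$ the utility $\ind_{a_n=i}-1/n+e_i$, where
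\[
e_i=\begin{cases}-2&\text{if some learner $j<i$ shirks,}\\ 0&\text{if all learners $j<i$ work and all learners $j>i$ shirk,}\\ 2&\text{otherwise.}\end{cases}
\]
The optimizer's utility is $-\ind_{a_n\ne n}$, with a further loss of $3$ if someone shirks.

Consider any game close to this one. Let $g_i(b,y)$ be learner $i$'s utility from working minus his utility from shirking. For $1\le k\le n$, let $\beta^k$ be the profile in which exactly the learners $i<k$ work. Put $\delta_i(y)=g_i(\beta^i,y)=g_i(\beta^{i+1},y)$. In a small enough neighborhood the following hold.
\begin{itemize}
\item $|g_i|\le3$, with $g_i\le-1$ where $e_i=-2$ and $g_i\ge1$ where $e_i=2$.
\item $(\delta_1,\dots,\delta_{n-1})$ are affine coordinates on $\Delta_n$, and they vanish at an interior point $y^*$.
\item With $v^*=u(\beta^n,y^*)$, we have $u(\beta^n,y)=v^*-\sum_ic_i\delta_i(y)$ for some $c_i\in[\frac12,2]$, and $u(b,y)\le v^*-1$ for $b\ne\beta^n$.
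\end{itemize}

\emph{Lower bound.} Fix $\eta\in(0,1]$ so small that for each $z\ge1$ some $y\in\Delta_n$ has all $\delta_i(y)=\eta/z$. Put the price $\lambda_i=(Dz)^{n-i}$ on learner $i$'s switch to working, where $D\ge1$. At $\beta^n$ the priced gains vanish and $u\ge v^*-2n/z$. At any other $b$, with first shirker $i$,
\[
\lambda\cdot\rho(b,y)\ge(Dz)^{n-i}\frac\eta z-3\sum_{i<j<n}(Dz)^{n-j}\ge(Dz)^{n-i-1}(D\eta-3n).
\]
For $D$ large this exceeds $2\|u\|_\infty$. So $W(\lambda)\ge v^*-2n/z$.

\emph{Upper bound.} Let $r=\epsilon^n$ with $0\le\epsilon\le1/2$, and fix $y$. If some $\delta_i(y)\le0$, then for the least such $i$ the profile $\beta^i$ is a Nash equilibrium, with utility at most $v^*-1$. If all $\delta_i(y)>0$ and one of them is at least $\epsilon$, then $\beta^n$ is a Nash equilibrium, with utility at most $v^*-\epsilon/2$.

In the remaining case all $\delta_i(y)\in(0,\epsilon)$. Give weight $\epsilon^{n-k}$ to $\beta^k$ for $k<n$, and the rest to $\beta^n$. No learner gains by switching to shirking. Learner $1$ gains at most $\epsilon^{n-1}\epsilon=r$ by switching to working, and learner $i\ge2$ gains at most $\epsilon^{n-i}\epsilon-\epsilon^{n-i+1}=0$. The utility is at most $v^*-\epsilon$.

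Thus $v(r)\le v^*-r^{1/n}/2$. The two bounds give $v=v^*$, $q\le n-1$ and $\theta\le1/n$. Since $\theta\ge1/(q+1)$, both are equalities.
\end{proof}

The other two parts share a construction. Let $X$ and $F$ be finite sets, and let $A_1=X\cup\{*\}$ and $A_2=F\cup\{\circ\}$. Let $f(a_1,y)$ and $h_j(a_1,y)$, $j\in F$, be affine in $y$, with $h_j(*,y)=0$. Define a three-player game as follows.
\begin{itemize}
\item Learner $1$ gets $1$ at the profiles $(*,j)$ with $j\in F$, and $0$ elsewhere.
\item Learner $2$ gets $h_j(a_1,y)$ from action $j\in F$, and $0$ from $\circ$.
\item The optimizer gets $f(a_1,y)$.
\end{itemize}
If learner $1$ plays $x\in\Delta_1$ and learner $2$ plays $\circ$, the only gains that can be nonzero are the $h_j(x,y)$.

Conversely, given $\mu\in\R_+^F$, put the price $\mu_j$ on learner $2$'s switch to $j$ (from $\circ$, in the internal case), and the price $3\|h\|_\infty|\mu|$ on each switch of learner $1$ to $*$. At profiles containing $*$ or $\circ$ we have $\lambda\cdot\rho=\mu\cdot h(a_1,y)$. At the others, $\lambda\cdot\rho\ge\|h\|_\infty|\mu|\ge\mu\cdot h(a_1,y)$. Therefore
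\begin{equation}\label{eq:real}
W(\lambda)\ge\max_y\min_{a_1}\,[f(a_1,y)+\mu\cdot h(a_1,y)],\qquad|\lambda|\le C|\mu| .
\end{equation}
By duality, the two observations give
\begin{equation}\label{eq:tilde}
\tilde v(Cr)\le v(r)\le\tilde v(r),\qquad\text{where }\ \tilde v(r)=\sup_y\min\{f(x,y):\ x\in\Delta_1,\ h_j(x,y)\le r\ \ \forall j\}.
\end{equation}

\begin{proof}[Proof of (b)]
We encode the chain of powers familiar from lower bounds on \L ojasiewicz exponents. Let $k=\lfloor\sqrt p\rfloor$ and $X=F=\{1,\dots,m-1\}\times\{0,\dots,k\}$. Each learner has $(m-1)(k+1)+1\le p$ actions. Write $\eta_i=y_i$ for $i<m$, and $\eta_m=0$. For $x\in\Delta_1$ set
\[
f=-\eta_1-x(X),\qquad h_{i,0}=x_{i,0}-\eta_{i+1}x_{i,k},\qquad h_{i,l}=\eta_ix_{i,l}-x_{i,l-1}\quad(1\le l\le k).
\]
Suppose that $\eta_{i+1}<\eta_i^k$ for all $i<m$, so that these $\eta_i$ are positive. Then $h\le0$ implies $\eta_i^kx_{i,k}\le x_{i,0}\le\eta_{i+1}x_{i,k}$. This forces $x_{i,k}=x_{i,0}=0$, and then $x(X)=0$. Such $y$ exist with $\eta_1$ arbitrarily small, and $f\le0$, so $v=0$.

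Now let $0<r\le1$ and fix $y$. If $\eta_i^k-\eta_{i+1}\le r$ for some $i$, take $x$ supported on the actions $(i,l)$, with $x_{i,l}$ proportional to $\eta_i^{k-l}$ (where $0^0=1$). It satisfies $h\le r$ and $f\le-1$. Otherwise $\eta_{m-1}^k>r$ and $\eta_i^k>\eta_{i+1}$ for all $i<m$. Then $\eta_1^{k^{m-1}}>r$, and the action $*$ gives $f=-\eta_1$. In both cases the minimum is at most $-r^{1/k^{m-1}}$, so $\theta\le k^{-(m-1)}$. The opposite estimate $\theta\ge\kappa\ge p^{-O(m)}$ follows from Theorem \ref{thm:main}, as $d\le2p^2$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $m=2$ and $y\in[0,1]$. Take $F=\{1,2\}$ and $X=\{-1,1\}^2$, and identify a distribution on $X$ with its mean $x\in[-1,1]^2$. Put $f(*,y)=0$ and
\[
f(x,y)=-x_1-yx_2,\qquad h_1(x,y)=yx_1,\qquad h_2(x,y)=x_2-y .
\]
For $y>0$ and $\mu=(1/y,y)$ we have $f+\mu\cdot h\ge-y^2$. Taking $y=r^{1/3}$ gives $\tilde v(r)\ge-3r^{2/3}$ for $0<r\le1$. For $0\le r\le1$, the response $x=(\min\{1,r/y\},y)$, with $x_1=1$ if $y=0$, gives $\tilde v(r)\le-r^{2/3}$. By \eqref{eq:tilde}, $v=0$ and $\theta=2/3$. Taking $\mu=(z,0)$ and $y=1/z$ in \eqref{eq:real} shows that $q\le1$. Since $\theta<1$, we have $q=1$.

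Fix $\eta\in(0,1/4]$, a large $M$ and a strategy of the optimizer, and let $k=\lfloor M/5\rfloor$. We define a plan in which learner $2$ always plays $\circ$. Let $Z_j$ be minus the current planned regret for the switch to $j$. In a first phase, $x$ depends on $y=y^t$ as follows.
\begin{enumerate}
\item If $y\le\eta$, take $x=(0,y-1)$. Then $h=(0,-1)$ and $f\le\eta$.
\item If $y>\eta$ and $Z_1<\eta^2Z_2$, take $x=(-1,y)$. Then $h=(-y,0)$ and $f\le1$.
\item If $y>\eta$ and $Z_1\ge\eta^2Z_2$, take $x=(0,y)$. Then $h=0$ and $f\le-\eta^2$.
\end{enumerate}
The phase ends as soon as rule 1 or rule 3 has been used $k$ times. Let $Z\le k$ be the final value of $Z_2$, which is the number of uses of rule 1. Each use of rule 2 adds more than $\eta$ to $Z_1$, so that rule is used at most $\eta Z+1$ times. Hence the phase lasts at most $3k+1$ rounds, and rules 1 and 2 contribute at most $2\eta Z+1$ to the planned utility.

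Let $\zeta=2\eta$ if rule 1 ended the phase, and $\zeta=\eta$ otherwise. In each of the next $Z$ rounds take
\[
x=\frac{(2\zeta^3,\ 2\zeta y)}{\zeta^2+y^2}\in[0,1]^2,\qquad\text{so that}\qquad f=-2\zeta,\quad h_1\le\zeta^2,\quad h_2\le1 .
\]
These rounds end by time $4k+1\le M$, and afterwards the plan prescribes $*$. If rule 1 ended the phase, then $Z=k$. If rule 3 did, then $Z_1\ge\eta^2Z$ at that moment. So on every play one of the following holds:
\[
\hat U_M\le1-2\eta k\ \text{ and }\ \max_{t,j}\hat S_j^t\le4\eta^2k,
\qquad\text{or}\qquad
\hat U_M\le1-\eta^2k\ \text{ and }\ \max_{t,j}\hat S^t_j\le0 .
\]

Apply Lemma \ref{lem:plan} with a constant tolerance so large that the hypothesis of (ii) always holds up to round $M$. With probability $1-o(1)$ we have $N_M\le M^{2/3}$, and then realized and planned quantities differ by $o(M)$. On this event, inequality \eqref{eq:path} with an exponent $\kappa'>1/2$ would give $2\eta/5\le C\eta^{2\kappa'}+o(1)$ in the first case, and $\eta^2/5\le o(1)$ in the second. Both are false if $\eta$ is chosen small and then $M$ large.
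\end{proof}

\end{document}
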